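# An exact penalty method of polynomial size for a class of weak nonlinear bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The value function penalty turns a weak linear bilevel program into a disjoint bilinear program, but for a nonlinear follower it may be inexact for every value of the parameter. We show that exactness can be restored in polynomial time by replacing the follower with a second-order cone program. The result holds for bounded problems with polynomial data whose lower level is convex, and strongly convex in those linear forms of the follower's variables that enter the data nonlinearly. The follower's solution need not be unique, and the linear constraints may be degenerate. Nonlinear and semidefinite constraints are allowed if their multipliers are bounded and the dual has uniform quadratic growth.

The proof rests on a general theorem. If one step of an iteration is a difference of Lipschitz value functions of second-order cone programs and halves the distance to the limit, then the limit is exactly such a difference, of polynomially larger size. This theorem also shows that each eigenvalue of a symmetric $n\times n$ matrix is the difference of the optimal values of two second-order cone programs of size polynomial in $n$.

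**Keywords** Weak bilevel programming · Exact penalty · Disjoint bilinear programming · Second-order cone programming

**Mathematics Subject Classification** 90C26 · 90C22 · 90C31 · 90C60

## 1 Introduction

The subject of this paper is the weak nonlinear bilevel programming problem

$$\min_{x\in X} v(x),\qquad v(x)=\sup_{y\in\Psi(x)}\left[\theta_1(x,Ey)+d_1^Ty\right],\tag{1}$$

in which $\Psi(x)$ consists of the optimal solutions of

$$\begin{aligned}&\min_y\ \theta_2(x,Ey)+d_2^Ty\\ &\text{s.t.}\quad Ax+By\le b,\qquad G(x,Ey)\succeq0 .\end{aligned}\tag{2}$$

The matrices $A,B,E$ and the vectors $b,d_1,d_2$ are rational. The functions $\theta_1,\theta_2$ are rational polynomials, and $G$ is a symmetric block diagonal matrix of rational polynomials. Blocks of order one give ordinary inequalities, and $G$ may be absent.

*Remark 1* Our assumptions make $Ey$ unique at the lower level, but not $y$. A typical follower routes several commodities and pays a congestion cost on the total arc flows $Ey$. For $E=0$, $\theta_1=c_1^Tx$ and no $G$, problem (1) is the weak linear problem.

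Exact penalty methods for the linear case are due to Aboussoror and Mansouri [1] and to Zheng, Wan, Sun and Zhang [18]. The method of [18] gives an identity of the form

$$v(x)=\min_{w:\,(x,w)\in\hat S}\hat d^Tw+\min_{u\in\hat U}(\hat b-\hat Ax)^Tu\qquad\text{for all }x\in X,\tag{3}$$

with polyhedra $\hat S$ and $\hat U$. Thus $v$ is a difference of two convex value functions, and (1) becomes the disjoint bilinear program

$$\min\left\{\hat d^Tw+(\hat b-\hat Ax)^Tu\ \middle|\ x\in X,\ (x,w)\in\hat S,\ u\in\hat U\right\}.\tag{4}$$

That paper closes by proposing a transfer of the method to nonlinear problems. The direct transfer fails, since a smooth follower can make the penalty inexact for every parameter (Example 1). Single-level reformulations of other kinds are studied in [13, 16].

We prove that (3) nevertheless holds under assumptions (A1)–(A3) below, which ask for boundedness, convexity with strong convexity in $Ey$, and a growth condition for the multiplier of $G$. The sets $\hat S$ and $\hat U$ are now defined by linear and second-order cone constraints, and they are computed in polynomial time (Theorem 4). The identity is exact, although $v$ may have exponentially many nonlinear pieces.

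The main issue is size. Differences of convex functions are stable under composition [7], satisfy an implicit function theorem in finite dimension [17], and include piecewise smooth functions whose pieces have Lipschitz gradients [12]. These results give no polynomial bound for an implicitly defined function.

For piecewise linear functions, small differences of linear programs were introduced by Hertrich and Loho [8] as virtual extended formulations; see also [2]. By [20], they exist for every rational polytope with short vertices and polynomial-time linear optimization. That result concerns polyhedra only.

For curved sets, Scheiderer [15] proved second-order cone representability under smoothness and curvature assumptions, whereas Fawzi [3] proved that the $3\times3$ positive semidefinite cone has no such representation of any size. In contrast, we show that the difference of two second-order cone programs of polynomial size gives any eigenvalue of a symmetric matrix (Theorem 3).

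Both results come from Theorem 1, which converts a linearly convergent iteration into a finite exact formula. Its starting point, the recovery of an implicit function from tilted convex minima, is known from the inverse function theorem for differences of convex functions; see [19, Sect. 4.2]. There the tilt is fixed and the conclusion is local. Our new step is to search for the tilt by the ellipsoid method inside the formula, at a scale proportional to the current error. This makes the search Lipschitz continuous in $x$.

Section 2 sets up the penalty method. Section 3 proves the main results, Sect. 4 gives the algorithm and two examples, and Sect. 5 concludes.

## 2 Penalty method

We write $|\cdot|$ for the Euclidean or Frobenius norm. Polynomials are encoded by listing their monomials, with exponents in unary. Let $Y(x)=\{y\mid Ax+By\le b\}$, and let a rational number $\mu\in(0,1]$ be part of the input. Denote by $\mathcal B$ the set of matrices $V\succeq0$ with the block pattern of $G$ and $|V|\le1/\mu$, and put

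$$q(x,V)=\min_{y\in Y(x)}\left[\theta_2(x,Ey)+d_2^Ty-\langle V,G(x,Ey)\rangle\right].\tag{5}$$

**Assumptions**

(A1) $X$ is a nonempty bounded rational polyhedron, and $Y(x)$ is nonempty and bounded for each $x\in X$.

(A2) For each $x\in X$ and $V\in\mathcal B$, the functions $\theta_2(x,z)-\frac\mu2|z|^2$ and $-\langle V,G(x,z)\rangle$ are convex in $z\in EY(x)$.

(A3) For each $x\in X$ there is $V(x)\in\mathcal B$ such that $q(x,V(x))$ is the optimal value of (2) and
$$q(x,V)\le q(x,V(x))-\mu|V-V(x)|^2\qquad\text{for all }V\in\mathcal B.$$

If $G$ is absent, (A3) is void. The assumptions are needed only in Theorem 4. Until then, $n$ and $m$ denote arbitrary dimensions.

For a follower who minimizes $d_2^Ty$ over a set $Y(x)$ and a leader who pays $d_1^Ty$, the penalty function of [18] is

$$v_k(x)=k\min_{y\in Y(x)}d_2^Ty+\max_{y\in Y(x)}(d_1-kd_2)^Ty .\tag{6}$$

We now describe a way of building followers for which (6) is exact.

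A *conic system* is a finite system of rational linear and second-order cone constraints that has a solution at which the cone constraints are strict. A *gate* is a Lipschitz convex function $g:R^n\to R$ together with

- a conic system $\Sigma$ such that $g(z)=\min\{t\mid (z,t,w)\in\Sigma\text{ for some }w\}$, the minimum being attained for every $z$;
- an integer that bounds $|g(0)|$ and the Lipschitz constant of $g$.

There is a strict solution over every $z$: average a strict solution over $z^0$ with any solution over $2z-z^0$. In the systems built below, strict solutions are obtained by taking scale variables equal to one and epigraph variables large, one after another.

Suppose a conic system describes $g$ only on a closed convex domain $D$, where $g$ is $\Lambda$-Lipschitz. Then $\min_{z'\in D}\{g(z')+(\Lambda+1)|z-z'|\}$ is a gate that agrees with $g$ on $D$. We use this extension without comment.

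A *circuit* is a finite sequence of instructions, each applying a rational affine map or a gate to the inputs and earlier results. Its *size* is its binary length. A circuit is defined and Lipschitz on the whole space, even when we use it only on a subset. We call a rational number *short* if it can be computed in polynomial time from the data at hand. Every circuit has a short Lipschitz bound.

**Lemma 1** *From a circuit computing $f:R^n\to R$, one can construct in polynomial time gates $g,h$ with $f=g-h$.*

*Proof* After substituting the affine instructions, the circuit reads
$$\bar w_j=\gamma_j(x,\bar w_1,\dots,\bar w_{j-1})\quad(j=1,\dots,N),\qquad f(x)=\ell(x,\bar w),$$
where the $\gamma_j$ are gates and $\ell$ is affine. Let $\Lambda\ge1$ be a short Lipschitz bound for all of them. Define
$$W(x)=\{w\mid w_j\ge\gamma_j(x,w_1,\dots,w_{j-1})\text{ for all }j\}.$$

For $w\in W(x)$, the error $e=w-\bar w$ satisfies $e_j\ge-\Lambda\sum_{i<j}|e_i|$. Hence $|e_j|\le e_j+2\Lambda\sum_{i<j}|e_i|$. Multiply by $\omega_j=(2\Lambda+1)^{N-j}$ and add. Since $\omega_i-2\Lambda\sum_{j>i}\omega_j=1$, we obtain $\omega^Te\ge\sum_j|e_j|$. Therefore both minima
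$$h(x)=\min_{w\in W(x)}\Lambda\omega^Tw,\qquad g(x)=\min_{w\in W(x)}\left[\Lambda\omega^Tw+\ell(x,w)\right]$$
are attained at $\bar w$, and $g-h=f$. The graph of $W$ is a projection of a conic system, and the circuit supplies the required short bounds. □

Lemma 1 yields an exact penalty. Let a follower minimize $y_1$ subject to $y_1\ge g(x)$ and $y_2\ge h(x)$, and let the leader pay $y_1-y_2$. The worst-case cost is $g(x)-h(x)$, and (6) equals this cost for every $k\ge1$.

It also yields (3). Write the system of $h$ as $\hat b-\hat Ax-\hat B\xi\in\mathcal K$, where $\mathcal K$ is a product of half-lines and second-order cones and $\xi_1$ is minimized. Because the cone constraints are strictly feasible, duality holds with attainment [14, Theorem 28.2]:

$$-h(x)=\min_{u\in\hat U}(\hat b-\hat Ax)^Tu,\qquad \hat U=\{u\in\mathcal K\mid\hat B^Tu=-e_1\}.\tag{7}$$

Here and below, $e_i$ is the $i$th unit vector. Taking for $\hat S$ the system of $g$ gives (3). It therefore suffices to construct a circuit for $v$.

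**Lemma 2** *Given an integer $R\ge1$ in binary, one can construct in polynomial time:*

(a) *circuits for the maximum, minimum, median and norm, for $ab$ on $[-R,R]^2$, for $1/a$ and $\sqrt a$ on $[1/R,R]$, and for any given Boolean circuit on inputs in $\{0,1\}$;*

(b) *for any given circuit $C$, a circuit $C^\sharp$ with $C^\sharp(s,sz)=sC(z)$ whenever $s\ge0$ and $|z|_\infty\le R$.*

*Proof* (a) The maximum, the norm, $a^2$, $1/a$ and $-\sqrt a$ have the usual conic descriptions and are Lipschitz on the ranges needed. Use $4ab=(a+b)^2-(a-b)^2$ for the product, a sorting network for the median, and $\min$, $\max$, $1-a$ for Boolean operations.

(b) By Lemma 1 we may assume that $C$ is a gate $g$. Multiply the constant terms of its system by $s$, call its argument $Z$, and add $|Z|_\infty\le Rs$. For $s>0$ this describes $sg(Z/s)$.

For $s=0$ we have $Z=0$, and each solution is a recession direction of the original system with fixed argument. As $g$ is finite, the minimum is then $0$. If $\Lambda$ is the bound attached to $g$, the resulting function is Lipschitz on its domain with constant at most $2\Lambda(1+nR)$. □

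We say that $z$ is *held at scale* $s\ge0$ if the circuit has computed $s$ and $sz$. Lemma 2 gives two rules for quantities with a short bound.

- Any circuit can be applied to quantities held at scale $s$, and its result is held at scale $s$.
- They can be moved to any computed scale $s'\in[0,s]$. Indeed, $s'/s$ is held at scale $s$, and multiplying it by $z$ produces $s'z$.

At scale $0$, both operations take and return zeros. No division by $s$ is ever performed.

## 3 Main results

We first write the ellipsoid method as a circuit. We may assume $m\ge2$ in the next three statements, by adding a dummy coordinate where necessary.

**Lemma 3** *Given $m\ge2$, an integer $R\ge1$ and a rational $\delta\in(0,1]$, one can construct in polynomial time a number $R'$ and circuits $C_0,\dots,C_{J-1}$ with the following property. For any unit vectors $a_0,\dots,a_{J-1}\in R^m$, the points $c_j=C_j(a_0,\dots,a_{j-1})$ satisfy $|c_j|\le R'$, and no point $c^*$ with $|c^*|\le R$ satisfies*
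$$a_j^T(c_j-c^*)\ge\delta\qquad\text{for all }j<J.$$

*Proof* Start from $c_0=0$ and $Q_0=(R+1)^2I$, and use the central cut formulas [5, Chap. 3]
$$c_{j+1}=c_j-\frac{Q_ja_j}{(m+1)\sqrt{a_j^TQ_ja_j}},\qquad Q_{j+1}=\frac{m^2}{m^2-1}\left(Q_j-\frac{2\,Q_ja_ja_j^TQ_j}{(m+1)\,a_j^TQ_ja_j}\right).$$

Each step multiplies the volume by at most $\exp(-1/(2m+2))$. A point $c^*$ as in the statement would keep its ball of radius $\delta$ inside every ellipsoid. This is impossible for $J>(2m+2)m\ln((R+1)/\delta)$.

Since $\frac49Q_j\preceq Q_{j+1}\preceq\frac43Q_j$, all quantities have short upper bounds and all denominators have short positive lower bounds. Hence Lemma 2(a) applies. □

The next theorem is the central result.

**Theorem 1** *Let $D\subset R^n$ be any set, let $f:D\to R^m$, and let $T$ be a circuit such that*
$$|T(x,y)-f(x)|\le\tfrac12|y-f(x)|\qquad\text{for all }x\in D,\ y\in R^m .$$
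*Then a circuit that equals $f$ on $D$ can be constructed from $T$ in polynomial time.*

*Proof* **Step 1: a sharp minimum.** Put $\rho(x,y)=|y-T(x,y)|$. By Lemma 1, write $2\rho=g-h$ with gates having an integer Lipschitz bound $\Lambda$.

The construction will not depend on $x$. To verify it, fix $x\in D$, omit it from the notation, and put $y^*=f(x)$. We have
$$\tfrac12|y-y^*|\le\rho(y)\le\tfrac32|y-y^*|.$$
Choose $c^*\in\partial h(y^*)$. Then $|c^*|\le\Lambda$ and
$$g(y)-g(y^*)\ge c^{*T}(y-y^*)+|y-y^*|\qquad\text{for all }y.\tag{8}$$

Apply Lemma 3 with $R=\Lambda$ and $\delta=1/5$. Then define the short numbers
$$L=\Lambda+R'+1,\qquad\beta=\frac1{4m},\qquad\nu=\frac{\beta^2}{2L},\qquad\eta=\frac{\nu}{24m^2L}.$$

**Step 2: the penalty function of a proximal problem.** For a fixed rational vector $u$ and $s\ge0$, let
$$\varphi_u(z,s)=\min_y\left[g(y)-u^Ty+\frac{|y-z|^2}{2s}\right],$$
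where $s=0$ forces $y=z$. The constraint $|y-z|^2\le2st$ with $s,t\ge0$ gives a conic description, jointly in $(x,z,s)$. Substituting $y=z+sp$, where $|p|\le\Lambda+|u|$ suffices, shows that $\varphi_u$ is Lipschitz. So it extends to a gate.

Let $P_s(z)$ be the minimizer for $u=0$. The proximal map $P_s$ is nonexpansive, and the minimizer for general $u$ is $P_s(z+su)$. Define a circuit $\Delta$ by
$$\Delta_i(z,s)=\frac{\varphi_0(z,s)-\varphi_{\eta e_i}(z,s)}\eta .$$
This is the penalty function (6) of the proximal problem, with leader's cost $y_i$ and $k=1/\eta$. Inserting each minimizer into the other problem gives
$$P_s(z)_i\le\Delta_i(z,s)\le P_s(z+s\eta e_i)_i .\tag{9}$$
In particular, $|\Delta(z,s)-P_s(z)|\le\sqrt m\,\eta s$ and $\Delta(z,0)=z$.

For $s>0$ and $c\in R^m$, put $p=p(s,c)=(P_s(y^*+sc)-y^*)/s$. Then $c-p\in\partial g(y^*+sp)$. Consequently
$$|p|\le|c|+\Lambda,\qquad g(y^*+sp)-g(y^*)\le s\,c^Tp,\qquad p^T(c-c^*)\ge|p|,\tag{10}$$
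where the last inequality follows from the second and (8).

**Step 3: the rounds.** The circuit performs rounds $j=0,\dots,J-1$. Before round $j$ it has a point $y$, a scale $s\ge0$, and vectors $a_0,\dots,a_{j-1}$ held at scale $s$, such that

(i) $|y-y^*|\le\eta s$;

(ii) if $s>0$, the $a_i$ are unit vectors with $a_i^T(c_i-c^*)\ge1/5$, where the $c_i$ are given by Lemma 3.

Initially $y=0$ and $s=2\rho(0)/\eta$. Round $j$ first computes $c=c_j$ at scale $s$, and then
$$y^+=\Delta(y+sc,s),\qquad s'=\min\left\{s,\frac{\rho(y^+)}{2m}\right\},\qquad y'=T^K(y^+).$$
Here $T^K$ is the $K$-fold iterate of $T$, and $K=\lceil\log_2(4mL/\eta)\rceil$.

Next the round moves $c$ and the $a_i$ to scale $s'$. With $u$ ranging over the $2m$ vectors $\pm e_i/2$, it computes
$$s'\tilde a=\sum_u\left[\Delta(y'+s'c+s'u,\,s')-y'\right].$$
Thus $\tilde a$ is held at scale $s'$. Finally it computes $a_j=\tilde a/|\tilde a|$ at that scale, by a circuit that is exact for $\nu/(4L)\le|\tilde a|\le3mL$. The new point and scale are $y'$ and $s'$.

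If $s=0$, then $y^+=y'=y^*$ and $s'=0$, so (i) and (ii) persist. Assume from now on that $s>0$.

**Step 4: property (i).** By (9) and (i), each coordinate of $y^+$ lies between the corresponding coordinates of two points of the form $y^*+sp(s,\tilde c)$ with $|\tilde c-c|\le2\eta$. Among these finitely many $\tilde c$, choose one for which $r=s|p(s,\tilde c)|$ is largest. Then
$$|y^+-y^*|\le\sqrt m\,r\le\sqrt m\,Ls .$$

Together with $|y^+-y^*|\le2\rho(y^+)$, this gives $|y^+-y^*|\le4mLs'$. Hence $|y'-y^*|\le\eta s'$. We also obtain
$$s'\le\frac{3}{4m}|y^+-y^*|\le r.$$

**Step 5: property (ii).** Suppose $s'>0$. Then $r>0$; let $d$ be the unit vector in the direction of $p(s,\tilde c)$. By (10) and convexity,
$$g(y^*+td)-g(y^*)\le t(c^Td+2\eta)\qquad(0\le t\le r).\tag{11}$$

The vector $p_u=p(s',c+u)$ minimizes
$$\chi_u(p)=\frac{g(y^*+s'p)-g(y^*)}{s'}-(c+u)^Tp+\frac{|p|^2}2 .$$
One of the vectors $u$ has $u^Td\ge2\beta$. Since $s'\beta\le r$ and $2\eta\le\beta$, inequality (11) gives $\chi_u(\beta d)\le-\beta^2/2$ for this $u$. On the other hand, $\chi_u(p)\ge-L|p|$ for all $p$. Thus $|p_u|\ge\nu$, and so $\sigma=\sum_u|p_u|\ge\nu$.

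For every $u$, the last inequality of (10) gives $p_u^T(c-c^*)\ge|p_u|/2$. Moreover, (9), nonexpansiveness and Step 4 give
$$\Big|\tilde a-\sum_up_u\Big|\le2m(\sqrt m+2)\eta\le\frac\nu{4L}.$$
As $|c-c^*|\le L$, we conclude that
$$\tilde a^T(c-c^*)\ge\frac\sigma4,\qquad\frac\nu{4L}\le|\tilde a|\le\frac{5\sigma}4\le3mL .$$
The normalization is therefore exact, and $a_j^T(c_j-c^*)\ge1/5$.

**Step 6: termination.** If the scale were positive after $J$ rounds, (ii) would contradict Lemma 3. So it is zero, and by (i) the final point is exactly $y^*$. The circuit consists of polynomially many subcircuits, each constructed in polynomial time. □

The contraction factor may in fact be exponentially close to one. This follows from the next statement, applied to $F(x,y)=y-T(x,y)$.

**Theorem 2** *Let $f:D\to R^m$, let $\alpha\in(0,1]$ be rational, and let $F$ be a circuit such that*
$$F(x,y)^T(y-f(x))\ge\alpha|y-f(x)|^2\qquad\text{for all }x\in D,\ y\in R^m.$$
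*Then a circuit that equals $f$ on $D$ can be constructed in time polynomial in the size of $F$ and the binary length of $\alpha$.*

*Proof* Let $\Lambda\ge1$ be a short Lipschitz bound for $F$, and again write $y^*=f(x)$. Letting $y$ tend to $y^*$ along rays shows that $F(y^*)=0$. Hence
$$\alpha|y-y^*|\le|F(y)|\le\Lambda|y-y^*|.$$
Put $\varepsilon=\alpha^2/(4m\Lambda^2)$, and apply Lemma 3 with $R=1$ and $\delta=\alpha\varepsilon/\Lambda$.

Given $y$, set $s=|F(y)|/\alpha$. For $j<J$, compute $c_j$ at scale $s$ and put $y_j=y+sc_j$. The vector $F(y_j)/s$ is held at scale $s$. Normalize it to obtain $a_j$, using a circuit that is exact for norms in $[\alpha\varepsilon,\Lambda(R'+1)]$.

If $s>0$, then $c^*=(y^*-y)/s$ has norm at most one. As long as $|c_j-c^*|\ge\varepsilon$, the computation is exact and $a_j^T(c_j-c^*)\ge\delta$. By Lemma 3, some $j$ therefore satisfies $|y_j-y^*|\le\varepsilon s$. This also holds for $s=0$. Define
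$$T_i(y)=\max_{j<J}\left[(y_j)_i-|F(y_j)|/\alpha\right].$$

Every term is at most $y_i^*$, whatever the point $y_j$ may be. The good index gives
$$T_i(y)\ge y_i^*-(1+\Lambda/\alpha)\varepsilon s\ge y_i^*-\frac{|y-y^*|}{2m}.$$
So $T$ satisfies the hypothesis of Theorem 1. □

For a symmetric matrix $W$, let $\lambda_1(W)\ge\dots\ge\lambda_n(W)$ be its eigenvalues, and let $W_+$ be its projection onto the positive semidefinite cone.

**Theorem 3** *Circuits that compute $W_+$ and $\lambda_1(W),\dots,\lambda_n(W)$ for all symmetric $n\times n$ matrices $W$ can be constructed in time polynomial in $n$. Hence each eigenvalue is a difference of two gates of polynomial size.*

*Proof* Put $N=2n^2+1$ and $\gamma=1/(8nN)$.

**Step 1: the matrix sign.** Suppose the eigenvalues of a symmetric matrix $M$ have absolute values in $[\gamma,1]$. The matrix $Z^*=I-(M^2)^{1/2}$ is a fixed point of the binomial iteration [9]
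$$\Phi(Z)=\tfrac12(I-M^2+Z^2).$$
This map preserves the set of symmetric matrices of operator norm at most one. The operator norm of $Z^*$ is at most $1-\gamma$, so on that set
$$|\Phi(Z)-Z^*|=\tfrac12|Z(Z-Z^*)+(Z-Z^*)Z^*|\le(1-\gamma/2)|Z-Z^*|.$$

For a polynomially large $K$, the iterate $\Phi^K$ therefore halves the distance to $Z^*$, and $Z_0=\Phi^K(0)$ is within $\gamma/(2n)$ of $Z^*$.

Given any $Z$, symmetrize it and clip each entry to within $\gamma/(2n)$ of the corresponding entry of $Z_0$. This does not increase the distance to $Z^*$, and the result has operator norm at most one. Following it by $\Phi^K$, we obtain a circuit to which Theorem 1 applies. Thus we can compute $(M^2)^{1/2}$.

Gaussian elimination, whose pivots lie in $[\gamma,1]$, now gives a circuit for $\operatorname{sign}M=M(M^2)^{-1/2}$.

**Step 2: the projection.** Let $\sigma_1\ge\dots\ge\sigma_n$ be the absolute values of the eigenvalues of $W$, and let $t_l=(\sum_{i\ge l}\sigma_i^2)^{1/2}$. Consider the $N$ thresholds $\varepsilon=4\gamma,8\gamma,\dots,4N\gamma$. Call $\varepsilon$ *good* if $|\sigma_i/t_l-\varepsilon|\ge2\gamma$ for all $i,l$ with $t_l>0$. Each ratio excludes at most one threshold, so a strict majority are good.

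For each threshold, start from $W_0=W$ and compute, for $j=0,\dots,n-1$,
$$s_j=|W_j|,\qquad\Pi_j^\pm=\frac12\left(I+\operatorname{sign}\frac{\pm W_j/s_j-\varepsilon I}2\right),\qquad W_{j+1}=W_j(I-\Pi_j^+-\Pi_j^-).$$
These operations are performed at scale $s_j$, using Step 1.

Let $\varepsilon$ be good. By induction, each nonzero $s_j$ is one of the $t_l$, both signs are computed exactly, and round $j$ replaces the eigenvalues of absolute value greater than $\varepsilon s_j$ by zero. Since $\varepsilon\le1/(2n)$, at least one eigenvalue is removed when $s_j>0$. Hence $W_n=0$ and
$$W_+=\sum_jW_j\Pi_j^+.$$
The entrywise median of these sums over all thresholds is therefore $W_+$.

**Step 3: the eigenvalues.** Fix $l$, and let $\varepsilon$ be good. For $s_j>0$, the integer $n_j^\pm=\sum_{i\le j}\operatorname{tr}\Pi_i^\pm$ counts the eigenvalues of $\pm W$ exceeding $\varepsilon s_j$. It can be held at scale $s_j$, because the scales decrease. With $\kappa(t)=\min\{1,\max\{0,t\}\}$, compute
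$$\rho=\max_js_j\,\kappa(n_j^+-l+1)-\max_js_j\,\kappa(n_j^--n+l).$$

If $\lambda_l>0$, the second maximum is zero. The first is at least $\lambda_l$, as the round that removes $\lambda_l$ shows. The case $\lambda_l<0$ is symmetric. In all cases $\rho\lambda_l\ge\lambda_l^2$.

The median $\bar\rho(W)$ over all thresholds satisfies the same inequality. Theorem 2, applied to $F(W,t)=-\bar\rho(W-tI)$ with $\alpha=1$, gives a circuit for $\lambda_l$. □

**Corollary 1** *Let $P=\{W\succeq0\mid\operatorname{tr}W=1\}$ in order $n$. There are compact convex sets $Q_1,Q_2$ with $P+Q_1=Q_2$, each a linear image of a set defined by polynomially many real linear and second-order cone constraints in polynomially many variables.*

*Proof* Write $\lambda_1+h=g$ with gates of polynomial size. Taking subdifferentials at zero gives $P+\partial h(0)=\partial g(0)$. In the notation of (7), duality for the problem $\min_x[h(x)-\zeta^Tx]$ shows that
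$$\partial h(0)=\{\hat A^Tu\mid u\in\hat U,\ -\hat b^Tu\ge h(0)\}.$$
The same argument applies to $g$. □

To treat degenerate linear constraints we need circuits for certain piecewise linear maps. The next lemma is a counterpart for maps of the result of [20], and we claim no novelty for it. We prove it by the Frank–Tardos decomposition [4]. The use of medians to remove exceptional regions, here and above, is familiar from neural network approximation [11].

**Lemma 4** *Let $\Omega\subset R^n$ be a union of cones, each defined by inequalities $a^Tw\le0$ with $a$ integral and $|a|_1\le H$, where $H\ge1$ is an integer. Let $f:\Omega\to R^m$ be linear on each of these cones. Suppose that a fixed polynomial-time algorithm evaluates $f$ at rational points from a binary description of $f$. Then a circuit that equals $f$ on $\Omega$ can be constructed in time polynomial in $n$, $\log H$ and the length of this description.*

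*Proof* Put $\varepsilon=1/(4H)$ and $Q=2^{n^2}\varepsilon^{-n}$. Start from $r_0=w$. While $r_j\ne0$, let $s_j=|r_j|_\infty$, and find by bisection a dyadic vector $\tilde r$ with $|\tilde r-r_j/s_j|_\infty\le\varepsilon/Q$.

Simultaneous Diophantine approximation [5, Sect. 5.3] gives in polynomial time an integer $1\le q_j\le Q$ and an integral vector $p_j$ with $|q_j\tilde r-p_j|_\infty\le\varepsilon$. Set
$$b_j=p_j/q_j,\qquad r_{j+1}=r_j-s_jb_j .$$
Then $|b_j|_\infty\le1$ and $s_{j+1}\le s_j/(2Hq_j)$. Each coordinate in which $r_j/s_j$ equals $0$ or $\pm1$ vanishes in $r_{j+1}$. So the process ends within $n$ rounds, and $w=\sum_js_jb_j$.

Let $a$ be integral with $|a|_1\le H$. A nonzero $a^Tb_j$ has absolute value at least $1/q_j$. Hence $a^Tw$ has the sign of the first nonzero $a^Tb_j$.

Put $\zeta=1/(4HQ)$, $w_j=\sum_{i\le j}\zeta^ib_i$ and $w_{-1}=0$. For the same reason, $a^Tw_j$ is zero or has the sign of $a^Tw$. Thus every one of the given cones that contains $w$ also contains all the $w_j$. By linearity,
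$$f(w)=\sum_js_j\,\zeta^{-j}\left[f(w_j)-f(w_{j-1})\right].\tag{12}$$

Given the answers to the bisection tests so far, Boolean circuits of polynomial size compute $b_j$ and the rational factor multiplying $s_j$ in (12). By Lemma 2, this can be done at scale $s_j$. Rounds with $s_j=0$ contribute zero. It remains to implement the tests.

A test asks for the sign of $\xi=(r_j)_i/s_j-\vartheta$, where $\vartheta$ is dyadic. Answer it by $\min\{1,\max\{0,\xi/\gamma-1\}\}$, where $0<\gamma\le\gamma_0=\varepsilon/(4Q)$, and bisect down to length $\gamma_0$. If no tested $\xi$ lies in $(\gamma,2\gamma)$, all answers are $0$ or $1$, the required accuracy is reached, and the output is $f(w)$.

Otherwise consider the first exceptional test. Up to that test, $r_j$ and $s_j$ are given by linear forms in $w$ with short rational coefficients. So $\xi=a^Tw/a'^Tw$ for integral vectors $a,a'$ of norm at most a short integer $H'$, which does not depend on $\gamma$.

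Put $\Gamma=n(H')^n$. The nonzero numbers $|a^Tw|$, with $a$ integral and $|a|\le H'$, lie in at most $n$ intervals of the form $[t/\Gamma,t]$. If not, there would be $n+1$ of them, each less than $1/\Gamma$ times the preceding one. By Cramer's rule, their vectors satisfy a nontrivial integer relation with coefficients of absolute value at most $(H')^n$. Evaluated at $w$, its first nonzero term would exceed all the others together, which is impossible.

The exceptional values $\xi$ thus lie in at most $n^2$ intervals $[t/\Gamma,t\Gamma]$, determined by $w$ alone. Run the construction for $\gamma=\gamma_0(4\Gamma^2)^{-k}$, $k=0,\dots,2n^2$. Each interval affects at most one run, so the coordinatewise median of the outputs is $f(w)$. □

We can now return to the bilevel problem.

**Theorem 4** *Under* (A1)–(A3), *one can compute, in time polynomial in the binary length of the data and of $\mu$, rational $\hat A,\hat b,\hat d$ and sets $\hat S,\hat U$ defined by rational linear and second-order cone constraints such that:*

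(a) *identity* (3) *holds for every $x\in X$;*

(b) *problem* (1) *has a solution, and its solutions are exactly the $x$-components of the solutions of* (4).

*One also obtains a weak bilevel problem with linear objectives and linear and second-order cone constraints whose worst-case cost on $X$ is $v$, and whose penalty function* (6) *equals $v$ on $X$ for every $k\ge1$.*

*Proof* By (A1), the points $(x,V,z)$ with $x\in X$, $V\in\mathcal B$ and $z\in EY(x)$ lie in a box with a short bound. On this box, Lemma 2 gives circuits for $\theta_1$, $G$ and
$$M(x,V,z)=\nabla_z\left[\theta_2(x,z)-\langle V,G(x,z)\rangle\right].$$
Let $\Lambda\ge1$ be a short Lipschitz bound for them, and put $\tau=\mu/\Lambda^2$.

**Step 1: two piecewise linear maps.** Define
$$\pi(x,z)=\min\{d_2^Ty\mid y\in Y(x),\ Ey=z\},$$
and let $\omega(x,z)$ be the maximum of $d_1^Ty$ over the solutions of this linear program. Let $P(x,w)$ be the minimizer of $\tau\pi(x,z)+\frac12|z-w|^2$ over $z\in EY(x)$.

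As a function of the right-hand side $(b-Ax,z)$, the value $\omega$ is linear on each cone on which a fixed basis is lexicographically optimal. It is evaluated by solving two linear programs.

For $P$, consider the map that sends $(\beta,w,t)$ to the common value of $Ey$ at the solutions of
$$\min\left\{t\,d_2^Ty+\tfrac12|Ey-w|^2\ \middle|\ By\le\beta\right\}.$$
Its value at $(b-Ax,w,\tau)$ is $P(x,w)$. For each active set, the optimality conditions define a polyhedral cone. The map, being single-valued, is linear on the projection of that cone to the variables $(\beta,w,t)$. It can be evaluated in polynomial time, because convex quadratic programs can be solved in polynomial time [10].

In both cases the cones are defined by inequalities with a short bound on their integer coefficients [5, Sect. 6.2]. Lemma 4 therefore gives circuits for $\omega$ and $P$.

**Step 2: the Lagrangian problem.** For $(x,V)\in X\times\mathcal B$, let $z(x,V)$ be the common value of $Ey$ at the minimizers in (5). It is unique by (A2). Put
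$$\Phi(w)=P(x,w)-\tau M(x,V,P(x,w)).$$
The proximal map $P(x,\cdot)$ is nonexpansive, and $M$ is $\mu$-strongly monotone on $EY(x)$. Hence $\Phi$ is a contraction with factor
$$\sqrt{1-2\tau\mu+\tau^2\Lambda^2}\le1-\tau\mu/2 .$$

At its fixed point $w^*$, the point $z=P(x,w^*)$ satisfies $-M(x,V,z)\in\partial_z\pi(x,z)$, so $z=z(x,V)$. Theorem 2, applied to $w-\Phi(w)$ with $\alpha=\tau\mu/2$, gives a circuit for $w^*$ and hence for $z(x,V)$.

**Step 3: the multiplier.** This step is omitted if $G$ is absent. Fix $x$, and let $z,z'$ correspond to $V,V'\in\mathcal B$. Adding the strong convexity inequalities of the two Lagrangians gives
$$\mu|z-z'|^2\le\langle V-V',G(x,z)-G(x,z')\rangle\le\Lambda|V-V'|\,|z-z'|.$$
So the supergradient $\Gamma(V)=-G(x,z(x,V))$ of $q(x,\cdot)$ is $1/\tau$-Lipschitz on $\mathcal B$.

The projection of a symmetric block diagonal matrix $W$ onto $\mathcal B$ is
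$$\Pi(W)=W_+/\max\{1,\mu|W_+|\}.$$
By Theorem 3 and Lemma 2, it has a circuit on any box with a short bound.

For $V\in\mathcal B$, the point $V^+=\Pi(V+\tau\Gamma(V))$ maximizes over $W\in\mathcal B$ the function
$$q(x,V)+\langle\Gamma(V),W-V\rangle-\frac1{2\tau}|W-V|^2 .$$
This function is $1/\tau$-strongly concave, and on $\mathcal B$ it lies between $q(x,W)-|W-V|^2/(2\tau)$ and $q(x,W)$. Comparing its values at $V^+$ and $V(x)$, we get
$$|V^+-V(x)|^2+2\tau\left[q(x,V(x))-q(x,V^+)\right]\le|V-V(x)|^2 .$$
By (A3), the distance to $V(x)$ is multiplied by at most $(1+2\tau\mu)^{-1/2}\le1-\tau\mu/4$.

For an arbitrary block diagonal $V$, first symmetrize it, clip its entries to $[-1/\mu,1/\mu]$, and apply $\Pi$. These operations do not increase the distance to $V(x)$. Following them by the step above gives a circuit $T$ that satisfies the same estimate for all $V$. Theorem 2, applied to $V-T(x,V)$ with $\alpha=\tau\mu/4$, gives a circuit for $V(x)$.

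**Step 4: the worst-case cost.** By (A1) and (A3), problem (2) has solutions, and each of them is a minimizer in (5) for $V=V(x)$. So each has $Ey=z(x)$, where $z(x)=z(x,V(x))$.

All $y\in Y(x)$ with $Ey=z(x)$ give the same values of $\theta_2$ and $G$. Therefore $\Psi(x)$ is the solution set of the linear program defining $\pi(x,z(x))$, and
$$v(x)=\theta_1(x,z(x))+\omega(x,z(x)).\tag{13}$$

This is a circuit for $v$ on $X$. The polynomial-time constructions have been nested only a bounded number of times, so the total time is polynomial. Lemma 1 and the discussion after it give (a) and the last assertion. Finally, $v$ is Lipschitz on the compact set $X$ and both minima in (3) are attained, which gives (b). □

## 4 The algorithm and examples

The proofs give the following procedure for problem (1) under (A1)–(A3).

**Algorithm 1**

Step 0. Compute $\Lambda$ and $\tau$. Build the circuits for $P$, $\omega$ and $\Pi$ by Lemma 4 and Theorem 3.

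Step 1. Apply Theorem 2 to obtain circuits for $z(x,V)$ and $V(x)$, and assemble (13).

Step 2. Write $v=g-h$ by Lemma 1, and dualize $h$ by (7).

Step 3. Solve (4) globally and return its $x$-component.

*Remark 2* Steps 0–2 take polynomial time and involve no search over a penalty parameter. Step 3 remains NP-hard, since (1) contains linear min–max problems with linked constraints [6]. The degree of the polynomial in our construction is large, and we make no claim of practical efficiency.

*Example 1* Let $X=[-2,2]$. The leader pays $y_2$, and the follower solves
$$\min\left\{\theta_2(x,y_1)=\tfrac14y_1^4+\tfrac12y_1^2-xy_1\ \middle|\ -2\le y_2\le y_1\le2\right\}.$$
Let $z(x)\in[-1,1]$ solve $z^3+z=x$. Then $\Psi(x)=\{z(x)\}\times[-2,z(x)]$ and $v(x)=z(x)$.

Penalizing this follower directly gives
$$\max_{-2\le t\le2}\left\{t-k\left[\theta_2(x,t)-\theta_2(x,z(x))\right]\right\}.$$
The expression in braces has derivative $1$ at the interior point $t=z(x)$. So the maximum exceeds $v(x)$ for every $x$ and every $k>0$.

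Here an exact replacement can be found by hand. The function $\psi(x)=\max\{t\mid t+\max\{t,0\}^3\le x\}$ is concave, and $-\psi$ is a gate. Checking the two signs of $x$ gives $v=g-h$ with
$$g(x)=-\psi(-x)-x,\qquad h(x)=-\psi(x).$$

*Example 2* The leader chooses a symmetric $n\times n$ matrix $W$ with entries in $[-1,1]$ and pays $y_0$. The follower chooses a symmetric matrix $Z$ and a number $y_0$ to solve
$$\min\left\{\tfrac12|Z-W|^2\ \middle|\ Z\succeq0,\ \ |Z_{ij}|\le3n,\ \ -3n^2\le y_0\le\operatorname{tr}Z\right\}.$$
Take $\mu=1/(2n)$. On $\mathcal B$ we have $q(W,V)=-\frac12|V|^2-\langle V,W\rangle$, so (A1)–(A3) hold with $V(W)=(-W)_+$. The worst-case cost is $v(W)=\operatorname{tr}W_+$.

This function is convex, and its zero set generates the negative semidefinite cone. By [3], for $n\ge3$ it is not the value function of any single second-order cone program with $W$ entering the right-hand side affinely. By Theorem 4, it is the difference of two such value functions of polynomial size.

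## 5 Conclusion

Under (A1)–(A3), the exact penalty method and its disjoint bilinear program extend to weak nonlinear bilevel problems at polynomial cost, provided that the follower is first replaced by a second-order cone program. The underlying fact is that differences of Lipschitz conic value functions are closed, with polynomial overhead, under iterations that contract to a unique limit.

We have not treated followers that are merely convex in $Ey$, or nonlinear constraints without (A3). In particular, we do not know whether every Lipschitz value function of a strictly feasible semidefinite program is a difference of two second-order cone value functions of polynomial size.
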